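\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\nX}{\mathbf X_n}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\e}{\epsilon}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\x}{\mathbf x}
\newcommand{\In}{\mathbb I}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\qnv}{q^*(\vxi|\nX)}

\title[Bayesian Chance Constrained Optimization: A Short Proof]
{Bayesian Chance Constrained Optimization: A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

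\begin{document}

\begin{abstract}
This paper concerns chance constrained programs in which uncertainty about a
parameter is described by a Bayesian posterior or its variational
approximation. Jaiswal, Honnappa and Rao obtained a rate of convergence for the
optimal value of such a program from a contraction theorem of Zhang and Gao. We
give a short, self-contained proof of that rate. The contraction theory is
replaced by one pointwise inequality, which compares two joint laws of the data
and the parameter. The optimization argument reduces to the observation that
the approximate and true feasible sets are equal with high probability. The
proof gives explicit constants, allows any number of constraints, and uses
neither compactness nor continuity. We illustrate it on a staffing problem for
the M/M/c queue.
\end{abstract}

\maketitle

\section{Introduction}
Suppose that a decision maker wishes to solve
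\begin{align*}\tag{TP}
\min_{\x\in\cX}\ f(\x,\vxi_0)\qquad
\text{s.t.}\quad g_i(\x,\vxi_0)\le 0,\ i\in\{1,\dots,m\},
\end{align*}
but knows the parameter $\vxi_0$ only through data $\nX$ with law $P_0^n$. The
Bayesian joint chance constrained program (BJCCP) of Jaiswal, Honnappa and
Rao~\cite{JHR} minimizes the posterior mean of the cost over the decisions that
are feasible with posterior probability at least $\beta\in(0,1)$. Substituting a
variational Bayes (VB) approximation for the posterior gives a second program,
(VBJCCP).

Write $V^*$ and $V^*_{VB}(\nX)$ for the values of (TP) and (VBJCCP). The main
result of that work, \cite[Theorem~4.2]{JHR}, assumes testing and prior mass
conditions, a single constraint, a compact set $\cX$, and continuity in $\x$. It
states that there are constants $M_1,M_2$ such that, for all $\eta>0$ and
$\delta\in(0,\beta)$,
\begin{equation}\label{eq:JHR}
P_0^n\big[|V^*_{VB}(\nX)-V^*|>2\eta\big]\le
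\left[\frac{M_1}{\min(\delta,1-\beta)}+\frac{M_2}{\eta}\right](\e_n^2+\eta_n^2).
\end{equation}
Here $\e_n$ is the rate in the testing and prior mass conditions, and $\eta_n^2$
is the variational approximation error.

The existing proof rests on a theorem of Zhang and Gao~\cite[Theorem~2.1]{ZG},
which is established in four stages. The evidence is bounded below outside an
exponentially unlikely event. Tests then give a tail bound for the exact
posterior. That bound is converted into an exponential moment, and the
Donsker--Varadhan inequality carries the result over to the VB posterior. On top
of this, \cite{JHR} bounds the two tails of $V^*_{VB}(\nX)-V^*$ separately, by
following an optimizer of each program.

Our contributions are to
\begin{enumerate}
\item Replace the four stages by the pointwise inequality~\eqref{eq:key} and an
application of Jensen's inequality. We need no exceptional event for the
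evidence, no contraction of the exact posterior, no exponential moment of the
loss and no duality formula.
\item Replace the analysis of optimizers by the equality of the two feasible
sets. This proves a slightly stronger form of~\eqref{eq:JHR} for every $m$,
without compactness or continuity (Theorem~\ref{thm:main}).
\end{enumerate}
A separate consistency statement, \cite[Theorem~4.3]{JHR}, has no testing
condition. We do not reprove it, because it is false as stated; see
Example~\ref{ex:counter}.

\subsection{Relevant Literature}
The use of tests, sieves and prior mass in the study of posteriors comes from
the line of work of Schwartz~\cite{Sch} and Ghosal, Ghosh and van der
Vaart~\cite{GGV}. Besides~\cite{ZG}, risk bounds for VB posteriors under testing
conditions appear in~\cite{PBY,YPB}. For tempered posteriors no tests are
needed~\cite{AR,YPB}, but (VBJCCP) uses the untempered one. The closest
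simplification of~\cite{ZG} that we know is due to Ohn and Lin~\cite{OL}. They
avoid its R\'enyi prior mass condition, and they observe that one good member of
the variational family can take the place of prior mass. Their argument still
bounds the evidence on an event, proves contraction of the exact posterior, and
then transfers it to the approximation.

The tools used below are classical. The closest precedent for
Lemma~\ref{lem:risk} is a lemma of Barron, in the form given by
Birg\'e~\cite[Proposition~4]{Bir}: exponential tails under one law bound the
mean under another, at the cost of their Kullback--Leibler divergence. Birg\'e
applies it to laws of the data, after proving posterior concentration. Kleijn's
remote contiguity~\cite{Kle} is an asymptotic transfer of a similar kind.
Splitting an event according to the size of a log-likelihood ratio is a standard
device in information theory; see~\cite{VH}. The Jensen bound in
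Lemma~\ref{lem:info} is Barron's resolvability bound~\cite{Bar}; see also
\cite[Section~5.4]{Bir}. What we add is the choice of the ratio. Comparing the
\emph{joint} law of the data and a VB draw directly with the Bayesian joint law
treats the evidence and the variational error in a single step.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:VB} defines the
programs and the two joint laws. Section~\ref{sec:main} derives the rate from
two lemmas, which are proved in Section~\ref{sec:proofs}. The staffing example
of Section~\ref{sec:app} is not needed for the main result.

\section{Notations and Definitions}\label{sec:not}
We write $\In\{\cdot\}$ for an indicator and $z^\pm=\max(\pm z,0)$. For $\vxi$ in
the parameter set $\Theta$, the law $P^n_{\vxi}$ of the data has density
$p^n_{\vxi}$; the observations need not be independent. We abbreviate
$P^n_{\vxi_0}$ and $p^n_{\vxi_0}$ to $P_0^n$ and $p_0^n$. The prior $\Pi$ has
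density $\pi$. Densities and losses are taken to be jointly measurable. If an
event defined by a feasible set or an optimal value is not measurable, our
bounds hold for its outer probability.

\begin{definition}[Divergences]
For probability densities $u,v$ (or the corresponding laws) and $\rho>0$, let
$\KL(u\|v)=\bbE_u[\log(u/v)]$ and
$D_{1+\rho}(u\|v)=\rho^{-1}\log\bbE_u[(u/v)^\rho]$.
\end{definition}

Jensen's inequality gives $\KL\le D_{1+\rho}$. Since $z^-\le e^{-z}$, we also
have
\begin{equation}\label{eq:neg}
\bbE_u\big[(\log(u/v))^-\big]\le\bbE_u[v/u]\le1.
\end{equation}
Thus log-likelihood ratios have integrable negative parts. This justifies adding
their expectations and applying Fubini's theorem to them.

\begin{definition}[Test function]
A test is a measurable function of $\nX$ with values in $[0,1]$.
\end{definition}

\section{Variational Bayesian Chance Constrained Optimization}\label{sec:VB}
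The posterior density is
$\pi(\vxi|\nX)=\pi(\vxi)p^n_{\vxi}(\nX)/\bar p(\nX)$, where the evidence
$\bar p=\int p^n_{\vxi}\,\pi(\vxi)\,d\vxi$ is understood to be positive
$P_0^n$-almost surely. Given a family $\cQ$ of densities on $\Theta$, the VB
posterior and its approximation error are
\[
q^*(\cdot|\nX)\in\operatorname*{arg\,min}_{q\in\cQ}\KL\big(q\|\pi(\cdot|\nX)\big),
\qquad
\eta_n^2=\frac1n\inf_{q\in\cQ}\bbE_{P_0^n}\big[\KL\big(q\|\pi(\cdot|\nX)\big)\big].
\]
We write $\bbE_{q^*}$ for integration over $\vxi$ against $\qnv$, with the data
held fixed. Put $G(\x,\vxi)=\In\{g_i(\x,\vxi)\le0\text{ for all }i\}$. The
approximate program is
\begin{align*}\tag{VBJCCP}
\min_{\x\in\cX}\ \bbE_{q^*}[f(\x,\vxi)]\qquad
\text{s.t.}\quad \bbE_{q^*}[G(\x,\vxi)]\ge\beta .
\end{align*}
Its feasible set is denoted by $\hat F_{VB}(\nX)$, and that of (TP) by $F_0$.
Values are infima and need not be attained. As in~\cite{JHR}, $V^*$ is finite.
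The program (BJCCP), with value $V_B^*(\nX)$, is the case in which $q^*$ is the
exact posterior.

\subsection{Two joint laws}
Let $\bbP$, with expectation $\bbE$, be the law of the pair $(\nX,\vxi)$ obtained
by drawing $\nX$ from $P_0^n$ and then $\vxi$ from $q^*(\cdot|\nX)$. The Bayesian
model generates a pair in the opposite order: $\vxi$ from $\Pi$, and then $\nX$
from $P^n_{\vxi}$. The log-likelihood ratio of these two laws and its mean are
\[
Z=\log\frac{p_0^n(\nX)\,\qnv}{\pi(\vxi)\,p^n_{\vxi}(\nX)},\qquad K_n=\bbE[Z].
\]
Cancelling the density of $\bbP$ on the set where it is positive shows that, for
measurable $h\ge0$,
\begin{equation}\label{eq:com}
\bbE\big[e^{-Z}h(\nX,\vxi)\big]\le
\int\bbE_{P^n_{\vxi}}[h(\nX,\vxi)]\,\pi(\vxi)\,d\vxi .
\end{equation}

\section{Asymptotic Analysis}\label{sec:main}

\subsection{Convergence rate and feasibility guarantee}
Fix $n$ and $\e_n>0$ with $n\e_n^2\ge1$, and let $L_n(\vxi,\vxi_0)\ge0$ be a loss.
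The following conditions are Assumptions 4.1--4.3 of~\cite{JHR}. The constants
$C,C_0,C_1,C_2,C_3$ are positive and do not depend on $n$. The first condition
says that parameters with large loss can be distinguished from $\vxi_0$, provided
that they lie in a sieve.

\begin{assumption}\label{as:test}
For each $\e>\e_n$ there are a test $\phi_{n,\e}$ and a set
$\Theta_n(\e)\subseteq\Theta$ such that
\begin{enumerate}
\item[(i)] $\bbE_{P_0^n}[\phi_{n,\e}]\le C_0e^{-Cn\e^2}$, and
\item[(ii)] $\bbE_{P^n_{\vxi}}[1-\phi_{n,\e}]\le e^{-Cn\e^2}$ whenever
$\vxi\in\Theta_n(\e)$ and $L_n(\vxi,\vxi_0)\ge C_1n\e^2$.
\end{enumerate}
\end{assumption}

The other two ask for little prior mass outside the sieve, and for enough prior
mass near the truth.

\begin{assumption}\label{as:sieve}
For each $\e>\e_n$, $\Pi(\Theta\setminus\Theta_n(\e))\le e^{-Cn\e^2}$.
\end{assumption}

\begin{assumption}\label{as:mass}
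For some $\rho>0$, the set
$A_n=\{\vxi:D_{1+\rho}(P_0^n\|P^n_{\vxi})\le C_3n\e_n^2\}$ satisfies
$\Pi(A_n)\ge e^{-C_2n\e_n^2}$.
\end{assumption}

The tests bound the expected loss in terms of $K_n$, and the prior mass bounds
$K_n$.

\begin{lemma}\label{lem:risk}
Under Assumptions~\ref{as:test} and~\ref{as:sieve},
\[
\bbE[L_n(\vxi,\vxi_0)]\le C_1\Big(n\e_n^2+\frac2C\,(K_n+C_0+3)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Under Assumption~\ref{as:mass}, $K_n\le(C_2+C_3)n\e_n^2+n\eta_n^2$. If $q^*$ is
the exact posterior, the last term can be omitted.
\end{lemma}

Since $n\e_n^2\ge1$, the two lemmas give
\begin{equation}\label{eq:risk}
\frac1n\,\bbE[L_n(\vxi,\vxi_0)]\le M(\e_n^2+\eta_n^2),\qquad
M=C_1\Big(1+\frac2C\,(C_0+C_2+C_3+3)\Big).
\end{equation}
We apply this bound to the two losses
\[
L_n^1(\vxi,\vxi_0)=n\sup_{\x\in\cX}|G(\x,\vxi)-G(\x,\vxi_0)|,\qquad
L_n^2(\vxi,\vxi_0)=n\sup_{\x\in\cX}|f(\x,\vxi)-f(\x,\vxi_0)|,
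\]
which for $m=1$ are those of \cite[Theorem~4.2]{JHR}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:mass} holds, and that $L^1_n$ and $L^2_n$ each
satisfy Assumptions~\ref{as:test} and~\ref{as:sieve}. Let $M_1$ and $M_2$ be the
corresponding constants in~\eqref{eq:risk}. Then, for every $\eta>0$,
\[
P_0^n\Big[\hat F_{VB}(\nX)\ne F_0\ \text{ or }\ |V^*_{VB}(\nX)-V^*|>\eta\Big]\le
\left[\frac{M_1}{\min(\beta,1-\beta)}+\frac{M_2}{\eta}\right](\e_n^2+\eta_n^2).
\]
\end{theorem}

\begin{proof}
Let $a_j=n^{-1}\bbE_{q^*}[L^j_n(\vxi,\vxi_0)]$, a function of the data. For every
$\x\in\cX$,
\[
\big|\bbE_{q^*}[G(\x,\vxi)]-G(\x,\vxi_0)\big|\le a_1,\qquad
\big|\bbE_{q^*}[f(\x,\vxi)]-f(\x,\vxi_0)\big|\le a_2 .
\]
Suppose that $a_1<\min(\beta,1-\beta)$. Then $\bbE_{q^*}[G(\x,\vxi)]$ is at least
$1-a_1>\beta$ for $\x\in F_0$, and at most $a_1<\beta$ for $\x\notin F_0$. Hence
$\hat F_{VB}(\nX)=F_0$. If also $a_2\le\eta$, the two values are infima, over the
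same set, of functions that differ by at most $\eta$. So
$|V^*_{VB}(\nX)-V^*|\le\eta$.

The probability in the theorem is therefore at most
$P_0^n[a_1\ge\min(\beta,1-\beta)]+P_0^n[a_2>\eta]$. By~\eqref{eq:risk},
$\bbE_{P_0^n}[a_j]\le M_j(\e_n^2+\eta_n^2)$, and Markov's inequality completes the
proof.
\end{proof}

Theorem~\ref{thm:main} implies~\eqref{eq:JHR}, because $2\eta>\eta$ and
$\min(\delta,1-\beta)\le\min(\beta,1-\beta)$. It does not require the relation
$C>C_2+C_3+2$ under which the theorem of Zhang and Gao is invoked in
\cite[Lemma~4.1]{JHR}. It also remains true with $\KL$ in place of $D_{1+\rho}$
in Assumption~\ref{as:mass}, as the proof of Lemma~\ref{lem:info} shows. The
result for the exact posterior is a special case.

\begin{corollary}\label{cor:B}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\eta>0$,
\[
P_0^n\big[|V^*_B(\nX)-V^*|>\eta\big]\le
\left[\frac{M_1}{\min(\beta,1-\beta)}+\frac{M_2}{\eta}\right]\e_n^2 .
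\]
\end{corollary}

\begin{proof}
By the last sentence of Lemma~\ref{lem:info}, the term $\eta_n^2$ drops out
of~\eqref{eq:risk}.
\end{proof}

\subsection{Asymptotic consistency}
If the hypotheses of Theorem~\ref{thm:main} hold for all large $n$ and
$\e_n,\eta_n\to0$, then $V^*_{VB}(\nX)\to V^*$ in $P_0^n$-probability. In
\cite[Theorem~4.3]{JHR} this conclusion is asserted without tests, for compact
$\cX$, under Assumptions 4.6--4.9 of that paper. Those assumptions are not
sufficient.

\begin{example}\label{ex:counter}
Let the observations be independent $\mathcal N(\xi,1)$ variables with $\xi_0=0$.
Take the prior $\mathcal N(0,1)$, let $\cQ$ be the nondegenerate Gaussian laws,
and set
\[
\cX=[0,1],\qquad f(x,\xi)=-xe^{-\xi^2},\qquad g(x,\xi)=x\xi^2 .
\]
Then $F_0=[0,1]$ and $V^*=-1$. For $x>0$ the constraint holds only at $\xi=0$,
which has $q^*$-probability zero. Hence $\hat F_{VB}(\nX)=\{0\}$ and
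$V^*_{VB}(\nX)=0$ for every $n$ and every sample.
\end{example}

The example meets all four assumptions. The prior density is continuous,
positive and bounded, with finite mean. The model is locally asymptotically
normal. The family $\cQ$ contains $\mathcal N(\bar X_n,1/n)$, which is centered at
the maximum likelihood estimate and has rescaled entropy
$\frac12\log(2\pi e)>0$. Finally, $f$ and $g$ are continuous, and $f$ is
$1$-Lipschitz in $x$ and vanishes as $|\xi|\to\infty$, which gives uniform
integrability.

The step that fails is in the proof of \cite[Lemma~4.6]{JHR}, which uses
convergence of $q^*$ to a point mass in total variation. That distance equals
one for every Lebesgue density. Theorem~\ref{thm:main} is unaffected: in the
example $L_n^1=n$ at all $\xi\ne0$, so Assumptions~\ref{as:test}
and~\ref{as:sieve} cannot hold with $\e_n\to0$.

\section{Application}\label{sec:app}

\subsection{Optimal Staffing}
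In examples it can be easier to bound $K_n$ directly than to verify
Assumption~\ref{as:mass}. We show this for the $M/M/c$ model of
\cite[Section~5]{JHR}. The parameter $\vxi=(\lambda,\mu)$ consists of the arrival
and service rates. The data are $n$ exponential inter-arrival times and $n$
exponential service times, all independent, with sample means $\bar T$ and
$\bar S$. The prior is a product of inverse Gamma laws, and $\cQ$ consists of the
products of Gamma laws.

The cost is the number of servers $c$, chosen from a finite set $\cX$. The
constraint function is $g(c,\vxi)=W(c,\vxi)-\alpha$, where $\alpha\in(0,1)$ and
$W$ is the stationary probability of delay. We set $W=1$ when $\lambda\ge c\mu$,
which makes $W$ continuous in $\vxi$. The next result gives the rate of
\cite[Theorem~5.1]{JHR}, under an added condition that excludes ties.

\begin{proposition}\label{prop:staff}
If $g(c,\vxi_0)\ne0$ for every $c\in\cX$, then
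$P_0^n[V^*_{VB}(\nX)\ne V^*]=O(n^{-1}\log n)$.
\end{proposition}

\section{Conclusion}
Given the tests, the rate for the value of (VBJCCP) is controlled by one number,
the divergence $K_n$ between two joint laws. The proof also shows how strong the
testing condition on $L^1_n$ is: it yields exact recovery of the feasible set.
This is natural for a finite set of decisions, as in staffing. When the boundary
of the feasible set moves continuously with the parameter, exact recovery cannot
be expected. Lemma~\ref{lem:risk} remains available in that case, but it would
have to be used with another loss and a constraint qualification.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
We may assume that $K_n<\infty$. Write $L=L_n(\vxi,\vxi_0)$. Fix $t>n\e_n^2$, and
put $\e=\sqrt{t/n}$ and $\phi=\phi_{n,\e}$. Then
\begin{equation}\label{eq:key}
\In\{L\ge C_1t\}\ \le\ \In\{Z>Ct/2\}+\phi+e^{Ct/2-Z}(1-\phi)\,\In\{L\ge C_1t\}.
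\end{equation}
Indeed, the only case to check is $L\ge C_1t$ and $Z\le Ct/2$, and there the right
side is at least $\phi+(1-\phi)=1$.

Take expectations under $\bbP$. Assumption~\ref{as:test}(i) gives
$\bbE[\phi]\le C_0e^{-Ct}$. By~\eqref{eq:com}, the last term of~\eqref{eq:key}
has expectation at most
\[
e^{Ct/2}\int_{\{L\ge C_1t\}}\bbE_{P^n_{\vxi}}[1-\phi]\,\pi(\vxi)\,d\vxi
\le e^{Ct/2}\big(e^{-Ct}+e^{-Ct}\big),
\]
where we used Assumption~\ref{as:test}(ii) on $\Theta_n(\e)$ and
Assumption~\ref{as:sieve} on its complement. Hence
\[
\bbP[L\ge C_1t]\le\bbP[Z>Ct/2]+(C_0+2)e^{-Ct/2}\qquad\text{for all }t>n\e_n^2 .
\]
Integrate over $t>0$, bounding the left side by $1$ for $t\le n\e_n^2$. This
gives
\[
\frac{\bbE[L]}{C_1}\le n\e_n^2+\frac2C\big(\bbE[Z^+]+C_0+2\big),
\]
and $\bbE[Z^+]\le K_n+1$ by~\eqref{eq:neg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Since $\pi(\vxi)p^n_{\vxi}(\nX)=\bar p(\nX)\pi(\vxi|\nX)$,
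\begin{equation}\label{eq:chain}
K_n=\KL(p_0^n\|\bar p)
+\bbE_{P_0^n}\big[\KL\big(q^*(\cdot|\nX)\|\pi(\cdot|\nX)\big)\big].
\end{equation}
The second term is at most $n\eta_n^2$ by the minimality of $q^*$, and it is zero
for the exact posterior. For the first term, let $\Pi_A$ be the prior conditioned
on $A_n$. Then $\bar p\ge\Pi(A_n)\int p^n_{\vxi}\,d\Pi_A(\vxi)$, so concavity of
the logarithm gives
\[
\KL(p_0^n\|\bar p)\le-\log\Pi(A_n)+\int\KL(P_0^n\|P^n_{\vxi})\,d\Pi_A(\vxi)
\le(C_2+C_3)n\e_n^2 .
\]
The last step uses Assumption~\ref{as:mass} and $\KL\le D_{1+\rho}$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. It remains to treat the
staffing example.

\begin{proof}[Proof of Proposition~\ref{prop:staff}]
Let $n\ge2$, and let $U$ be Gamma distributed with shape $n$ and rate $n$. Under
$P^n_{\vxi}$, both $\lambda\bar T$ and $\mu\bar S$ have the law of $U$. Since
$\cX$ is finite and $g(c,\cdot)$ is continuous and nonzero at $\vxi_0$, there is
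an $r>0$ such that $L^1_n=0$ whenever $|\log(\lambda/\lambda_0)|<2r$ and
$|\log(\mu/\mu_0)|<2r$. By Chernoff's bound, the events $\{\log U\ge r\}$ and
$\{\log U\le-r\}$ each have probability at most $e^{-\kappa n}$, where
$\kappa=e^{-r}-1+r>0$.

For $\e\le1$, let $\phi_{n,\e}$ be the indicator that
$|\log(\lambda_0\bar T)|>r$ or $|\log(\mu_0\bar S)|>r$. Its mean under $P_0^n$ is
at most $4e^{-\kappa n}$. If $\log(\lambda/\lambda_0)\ge2r$, then $\phi_{n,\e}=0$
forces $\log(\lambda\bar T)\ge r$, which has $P^n_{\vxi}$-probability at most
$e^{-\kappa n}$. The other three cases are the same. For $\e>1$ the set
$\{L^1_n\ge n\e^2\}$ is empty, and we take $\phi_{n,\e}=0$. Thus $L_n^1$ satisfies
Assumptions~\ref{as:test} and~\ref{as:sieve} with $\e_n^2=1/n$,
$\Theta_n(\e)=\Theta$, $C=\kappa$, $C_0=4$ and $C_1=1$.

By~\eqref{eq:chain}, replacing $q^*$ with a fixed $q\in\cQ$ cannot decrease
$K_n$. Therefore
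\[
K_n\le\KL(q\|\pi)+\int\KL(P_0^n\|P^n_{\vxi})\,q(\vxi)\,d\vxi .
\]
As in \cite[Lemma~5.3]{JHR}, let $q$ be the density of $(\lambda_0U,\mu_0U')$,
where $U'$ is an independent copy of $U$. The integral equals
\[
2n\,\mathrm E[U-1-\log U]\le2n\,\mathrm E[U^{-1}-1]=\frac{2n}{n-1}\le4 .
\]
The density of $U$ is a convolution of exponential densities of rate $n$, so it
is at most $n$, and $q\le n^2/(\lambda_0\mu_0)$. Also, $-\log\pi(\vxi)$ is at most
a constant multiple of $1+\lambda+\mu+\lambda^{-1}+\mu^{-1}$, whose mean under
$q$ is bounded in $n$. Hence $K_n\le2\log n+O(1)$.

In the notation of the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:risk} now
gives $\bbE_{P_0^n}[a_1]=O(n^{-1}\log n)$. When $a_1<\min(\beta,1-\beta)$, the two
programs have the same feasible set and the same cost. Markov's inequality
finishes the proof.
\end{proof}

\end{document}
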